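# The Price of Parameter Tying in PAC Learning of Interval MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter tying pools the counts of transitions that share a probability and applies a binomial confidence interval to the result. When the data are trajectories, the pooled sample size depends on the outcomes, so the environment itself performs optional stopping. We determine how much confidence this costs. With $k$ tied transitions, the worst-case error of a Clopper–Pearson bound of nominal level $\alpha$ is asymptotic to
$$1-k^{-2\alpha\ln(1/\alpha)}$$
as $\alpha\to0$, for $k$ superpolynomial in $\ln(1/\alpha)$. Uncorrected tying is therefore unsound. We give an explicit correction that depends only on $k$ and $\alpha$, whereas corrections based on confidence sequences must grow with the amount of data. We also show that the standardised pooled count is asymptotically normal once its variance scale is much larger than $k^2$, and that this threshold is sharp. No mixing or horizon assumption is needed.

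## 1 Introduction

Guarantees for a policy in an unknown environment often rest on a learned interval Markov decision process (IMDP) that contains the true model with high probability. Schnitzer, Abate and Parker [1] use such IMDPs to certify policies across a distribution of parametric environments. Their risk bounds take the inclusion probability of each IMDP as an input. To tighten the intervals they use *parameter tying*: observations of transitions with the same parametric probability are merged into one binomial sample. A later paper [2] makes explicit that the confidence budget is then divided only among the distinct expressions.

Consider a drone that is blown off course with the same probability $p$ in each of $k$ grid cells. Each step is a fresh coin flip. However, the position of the drone records earlier flips, and the position determines when the flight ends. An experimenter who stops collecting data according to the results can invalidate a confidence interval. Here the environment can do so, even if the sampling policy and the number of flights are fixed in advance.

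Unlike the experimenter, the environment has finite memory. It can still run for arbitrarily long and on many time scales. We ask how much damage such an environment can do.

Our contributions are:

1. a sound level for tied intervals that is independent of the number and length of the trajectories, of $p$, and of the rest of the model (Theorem 1);
2. the exact asymptotic worst-case error, which shows that $k$ tied transitions are as harmful as unrestricted optional stopping over $k^2$ fair flips (Theorem 2);
3. a central limit theorem for pooled counts with the sharp threshold $k^2$ (Theorem 3).

The main tool is an approximate form of Wald's likelihood-ratio identity in which the alternative may be tuned to the observed sample size.

### 1.1 Related Work

Parameter tying appears in Bayesian learning and verification [3, 4], and in PAC learning of IMDPs in [1, 2]. Fixed-sample intervals for this task are compared in [5]. Our negative results concern trajectory data. They do not affect sampling with predetermined visit counts, or theorems that assume an inclusion probability or i.i.d. samples.

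The established remedy for random sample sizes is a confidence sequence [7, 8], recently developed for MDP verification by Kueffner et al. [6]. Confidence sequences allow arbitrary adaptive sampling. By the law of the iterated logarithm, their radius after $n$ observations must infinitely often be of order at least $\sqrt{\ln\ln n}$ standard errors. Bounds for a known maximal sample size $n$ pay a factor of order $\ln n$ in the error probability [9], and the Darling–Erdős theorem [10] gives the corresponding limit law. In our setting we remove the dependence on $n$ altogether. We use Robbins' method of mixtures [7] for moderate sample sizes.

Inference with finite memory goes back to Hellman and Cover [11]; see the survey [13] and, for streaming algorithms, [14]. The use of spanning trees to bound the sensitivity of an automaton to the bias of a coin is due to Leighton and Rivest [12], and our Lemma 1 adapts it. These works ask how well a small machine can learn. We know of no earlier determination of how far it can mislead an observer who sees all the data. Anscombe's theorem [15] gives normality of stopped sums when the sample size concentrates. Theorem 3 assumes no concentration.

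## 2 Preliminaries

Fix an MDP induced by a parametric MDP, together with a memoryless, possibly randomised, sampling policy. We observe a fixed number $m$ of independent trajectories, each run until it terminates. We assume that termination is almost sure.

**Definition 1 (Tied Class).** A *tied class* is a set of $k$ transitions that leave distinct state–action pairs and have a common probability $p\in(0,1)$. Its *pooled counts* are the number $N$ of visits to these pairs and the number $S$ of visits on which the tied transition is taken.

**Definition 2 (Coin Automaton).** A *coin automaton* has finitely many states, a terminal symbol $\bot$, and an initial distribution on the states and $\bot$. In state $i$ it flips a coin. On outcome $o\in\{0,1\}$ it moves to $j$, a state or $\bot$, with probability $A_o(i,j)$. We require $\bot$ to be reachable from every state. In $m$ independent runs with a coin of bias $p$, let $N$ be the total number of flips and $S$ the number of successes.

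The two definitions give the same laws for $(N,S)$. Given a tied class, take its reachable pairs as states, and let $A_o(i,\cdot)$ be the distribution of the next such pair visited, or $\bot$ if there is none. Conversely, give each automaton state $i$ transitions of probabilities $\theta$ and $1-\theta$ to new states $(i,1)$ and $(i,0)$. Let these move according to $A_1$ and $A_0$, and instantiate $\theta=p$.

Write $T(n,s)=\Pr\{\mathrm{Bin}(n,p)\ge s\}$. The lower Clopper–Pearson bound of level $\alpha$ exceeds $p$ exactly when $T(N,S)<\alpha$. For a fixed sample size this has probability at most $\alpha$, so any excess error is caused by the sampling.

**Definition 3 (Worst-Case Error).** Let
$$\mathrm{Err}(k,\alpha)=\sup\Pr\{T(N,S)<\alpha\},$$
where the supremum is over all coin automata with at most $k$ states, all $m\ge1$ and all $p\in(0,1)$.

Exchanging successes and failures shows that upper bounds have the same worst-case error.

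## 3 Certifying Tied Intervals

> **Problem 1.** Determine $\mathrm{Err}(k,\alpha)$, and hence the nominal level at which a tied interval attains a prescribed confidence.

For an unrestricted stopping rule the worst-case error is $1$. It is not evident that finite memory helps, since even a one-state automaton can run for arbitrarily long.

### 3.1 A Correction Independent of the Data

**Theorem 1.** For all $k\ge1$ and $0<\alpha\le0.02$,
$$\mathrm{Err}(k,\alpha)\le5\,\alpha\ln(1/\alpha)\,(\ln k+12).$$

*Proof sketch.* An error at sample size $n$ makes the likelihood ratio large for an alternative whose log-odds differ from those of $p$ by an amount $a_n$, which decreases with $n$. Each factor of two in $a_n$ costs $O(\alpha\ln(1/\alpha))$, and there are infinitely many such scales. However, shifting the log-odds by $u$ changes the Laplace transform of $N$ by at most $ku/e$. We deduce that all scales below $1/k$ together cost only as much as a constant number of scales. The proof is in Appendix A.2.

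The smallest classes already show the effect of tying.

**Proposition 1.** We have $\mathrm{Err}(1,\alpha)\le\alpha$ for all $\alpha\in(0,1)$, whereas
$$\limsup_{\alpha\to0}\ \frac{\mathrm{Err}(2,\alpha)}{\alpha\,(\ln(1/\alpha))^{1/4}}>0.$$

Untied Clopper–Pearson intervals thus need no correction. With two tied transitions no constant factor suffices, so even giving a class the combined budget of its members is not always sound. A union bound gives the inclusion guarantee that the risk bounds of [1] assume.

**Corollary 1.** Partition the unknown transitions into tied classes of sizes $k_c$. Use Clopper–Pearson bounds of level $\alpha_c\le0.02$ for both endpoints in class $c$. The learned IMDP fails to contain the true MDP with probability at most
$$2\sum_{c:\,k_c=1}\alpha_c+10\sum_{c:\,k_c\ge2}\alpha_c\ln(1/\alpha_c)(\ln k_c+12).$$

### 3.2 The Exact Price

**Theorem 2.** If $\alpha\to0$ and $\ln k/\ln\ln(1/\alpha)\to\infty$, then
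$$\mathrm{Err}(k,\alpha)=(1+o(1))\left(1-k^{-2\alpha\ln(1/\alpha)}\right).$$
The lower bound holds already for $p=1/2$ and $m=1$.

*Proof sketch.* The upper bound refines Theorem 1, using the positive correlation of errors at different scales. For the lower bound, the automaton stores successes minus failures exactly and keeps time with a small randomised clock. It can then watch for a significant deviation during almost $k^2$ flips. The proof is in Appendix A.3.

While the error is small, tying therefore inflates it by a factor asymptotic to $2\ln(1/\alpha)\ln k$. To keep the error at a fixed $\beta\in(0,1)$ as $k\to\infty$, the critical nominal level is
$$\alpha\sim\frac{-\ln(1-\beta)}{2\ln k\,\ln\ln k}.$$
Its normal quantile $z$ satisfies $z^2=2\ln\ln k+\ln\ln\ln k+O(1)$.

Without a correction, the failure reaches the final certificate. Following [1], let $\tilde J$ be the least robust value over the IMDPs learned for the verification environments. Its *violation risk* is the probability that performance in a new environment is below $\tilde J$.

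**Corollary 2.** Fix the level per tied class, the number $m$ of trajectories, and the number of verification environments. Use Clopper–Pearson, Hoeffding or continuity-corrected Wilson intervals. There is a sequence of uncertain parametric MDPs with one parameter on which $\tilde J$ has violation risk $1$ with probability tending to $1$.

### 3.3 When Tying Becomes Harmless

**Theorem 3.** Consider any sequence of coin automata, in which $k$, $m$ and $p$ may all vary. If $Np(1-p)/k^2\to\infty$ in probability, then
$$Z=\frac{S-Np}{\sqrt{Np(1-p)}}$$
converges in distribution to a standard normal variable.

Under this condition, uncorrected Wilson and Clopper–Pearson intervals of a fixed level have asymptotically their nominal coverage. This holds even for a single trajectory whose length ranges over many orders of magnitude. The proof is in Appendix A.4.

The threshold is sharp. Take a fixed even number $m$ of runs of a fair random walk stopped at $\pm h$, so that $k=2h-1$. As $h\to\infty$, the ratio $Np(1-p)/k^2$ converges in distribution to a sum of $m$ i.i.d. positive variables of mean $1/16$. For large $m$ it therefore exceeds any given constant with high probability. Yet $\Pr\{Z=0\}=\binom{m}{m/2}2^{-m}$ for every $h$, so $Z$ has no normal limit.

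### 3.4 Extensions and Limitations

**Policies with Memory.** If the sampling policy has $M$ memory states and is reset for each trajectory, the upper bounds hold with $kM$ in place of $k$, by the product construction. A limit of $H$ steps per trajectory can be treated as a memory of size $H$.

**Adaptive Sampling.** We do not cover a number of trajectories chosen from the data, or a policy updated between trajectories. Confidence sequences remain appropriate there.

**Constants.** The constants in Theorem 1 are not optimised, and we do not claim narrower intervals than the best confidence sequences at moderate sample sizes. The models in Corollary 2 are very large, and they do not show that any benchmark certificate in [1, 2] is wrong.

## 4 Conclusion

Pooling counts along trajectories costs confidence, and the cost is controlled by the number of tied transitions. Classes of size one cost nothing, while a large class of size $k$ can imitate optional stopping over $k^2$ fair flips. For fixed $k\ge2$ and $\alpha\to0$, the exact order of the inflation remains open between the bounds of Proposition 1 and Theorem 1.

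## A Derivations and Proofs

The runs read successive entries of an infinite i.i.d. Bernoulli$(p)$ sequence with partial sums $S_t$, so $S=S_N$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\mathrm{KL}$ be Bernoulli relative entropy. Besides standard inequalities, we use four published results.

**(F1) Binomial tails [16].** For $1\le s<n$, put $R=\operatorname{sgn}(s-np)\sqrt{2n\,\mathrm{KL}(s/n\|p)}$. Then $T(n,s+1)\le1-\Phi(R)\le T(n,s)$.

**(F2) Forest formula [17, Ch. 6, §3].** In a finite absorbing Markov chain, a *forest* selects one outgoing edge at each non-absorbing state without creating a cycle. Its weight is the product of the selected probabilities. The probability of absorption at $j$ from $i$ is the fraction of the total weight carried by forests that lead $i$ to $j$.

**(F3) Strong approximation [18].** A simple random walk $W$ and a Brownian motion $B$ can be coupled so that, for absolute constants $C,c>0$ and all $n\ge2$, $y>0$,
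$$\Pr\Big\{\sup_{s\le n}|W_{\lfloor s\rfloor}-B_s|>C\ln n+y\Big\}\le Ce^{-cy}.$$

**(F4) Ornstein–Uhlenbeck extremes [10; 19, Ch. 12].** Let $\Pi(d,y)$ be the probability that the stationary process $e^{-v}B_{e^{2v}}$ exceeds $y$ on an interval of length $d$. If $y\to\infty$ and $d\,y\varphi(y)\to\tau\in(0,\infty)$, then $\Pi(d,y)\to1-e^{-\tau}$.

### A.1 Wald's Identity with a Data-Dependent Alternative

Put $\sigma^2=p(1-p)$ and
$$\psi(u)=\ln(1-p+pe^u),\qquad q(u)=\psi'(u),\qquad\Lambda_t(u)=e^{uS_t-t\psi(u)}.$$
Since $\psi''=q(1-q)$, we have
$$\psi''(0)=\sigma^2,\qquad|(\ln\psi'')'|\le1.\tag{1}$$
Let $\mathbb E_q$ refer to the same automaton with a coin of bias $q$. The probability that $(N,S)=(n,s)$ is $q^s(1-q)^{n-s}$ times a factor independent of $q$. Hence, for every $g\ge0$,
$$\mathbb E[\Lambda_N(u)g(N)]=\mathbb E_{q(u)}[g(N)].\tag{2}$$

**Lemma 1.** For $\lambda>0$, the function $L(u,\lambda)=\mathbb E_{q(u)}e^{-\lambda N}$ is smooth and satisfies $|\partial_uL|\le k/e$.

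*Proof.* Kill a run with probability $1-e^{-\lambda}$ at each flip, and let $G$ be the probability that it reaches $\bot$ alive. Then $L=G^m$.

Every transition probability from a non-absorbing state of the killed chain is a linear form in $(q,1-q)$ with non-negative coefficients. Every forest has one edge per automaton state, and $q/(1-q)=e^up/(1-p)$. By (F2), averaged over the initial distribution,
$$G=\frac{P(e^u)}{P(e^u)+Q(e^u)}$$
for polynomials $P,Q$ of degree at most $k$, whose coefficients are non-negative and smooth in $\lambda$.

If either polynomial is zero, $G$ is constant in $u$. Otherwise $\partial_u\ln P(e^u)$ and $\partial_u\ln Q(e^u)$ lie in $[0,k]$, so $|\partial_uG|\le kG(1-G)$. Therefore
$$|\partial_uL|\le km(1-G)G^m\le km(1-G)e^{-m(1-G)}\le k/e.\qquad\square$$

**Lemma 2.** Let $\kappa,u_0>0$, and let $\xi$ be an independent standard exponential variable. Put $U=\min\{u_0,\sqrt{\xi/(\kappa N)}\}$, with $U=u_0$ if $N=0$. Then
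$$|\mathbb E\Lambda_N(U)-1|\le ku_0/e.$$

*Proof.* Given the data, $U$ has density $2\kappa Nu\,e^{-\kappa Nu^2}$ on $(0,u_0)$ and mass $e^{-\kappa Nu_0^2}$ at $u_0$. Put $\Gamma(u)=L(u,\kappa u^2)$. By (2) and the chain rule,
$$\begin{aligned}\mathbb E\Lambda_N(U)&=\Gamma(u_0)-\int_0^{u_0}2\kappa u\,(\partial_\lambda L)(u,\kappa u^2)\,du\\&=\Gamma(0+)+\int_0^{u_0}(\partial_uL)(u,\kappa u^2)\,du.\end{aligned}$$
Lemma 1 bounds the last integral in absolute value by $ku_0/e$. It also gives $|\Gamma(u)-L(0,\kappa u^2)|\le ku/e$. As $N$ is almost surely finite, $\Gamma(0+)=1$. $\square$

### A.2 Derivation of Theorem 1

Call time $t$ *erroneous* if $T(t,S_t)<\alpha$. Call $\mathcal A\subseteq\mathbb N_0^2$ a *staircase* if none of its points is strictly larger than another in both coordinates.

**Lemma 3.** For a staircase $\mathcal A$, the probability that $(S_t,t-S_t)\in\mathcal A$ at some erroneous time $t$ is at most $\alpha$.

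*Proof.* A visit to $(s,f)$ implies the event $E_{s,f}$ that the $s$th success precedes the $(f+1)$th failure. This event has probability $T(s+f,s)$. Any two points of $\mathcal A$ can be labelled so that $s'\ge s$ and $f'\le f$, and then $E_{s',f'}\subseteq E_{s,f}$. A countable nested family of events of probability less than $\alpha$ has a union of probability at most $\alpha$. $\square$

As $\mathrm{Err}(1,\alpha)\le\alpha$ is proved in Appendix A.5, assume $k\ge2$. Set
$$z=\Phi^{-1}(1-\alpha)>2,\qquad x=z^2/2,\qquad\ell=\ln(1/\alpha).$$
Mills' inequalities $z\varphi(z)/(1+z^2)\le\alpha\le\varphi(z)/z$ give
$$x+1\le\ell,\qquad z\varphi(z)\le2\alpha\ell,\qquad z\varphi(z)\sim2\alpha\ell\quad(\alpha\to0).\tag{3}$$

Fix $b\in[1/k,1]$, and let
$$I(u)=\mathrm{KL}(q(u)\|p)=u\psi'(u)-\psi(u)=\int_0^uv\psi''(v)\,dv.$$
Call $t$ *early* if $tI(b)<x$. Otherwise define $a_t\in(0,b]$ by $tI(a_t)=x$. Call such a time *late* if $a_t<1/k$, and *intermediate* otherwise. Put
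$$c_b=\int_0^bve^{-v}dv,\qquad K=e^{3b/2},\qquad\rho=\frac{\sqrt K}{2\Phi(z\sqrt K/2)-1}.$$

**Lemma 4.**

(a) The probability that some early time is erroneous is at most $(3.5/c_b+1)\alpha\ell$.

(b) For $0<a'\le a''\le b$, the probability that some time with $a_t\in[a',a'']$ is erroneous is at most $\rho z\varphi(z)\ln(3a''/a')$.

(c) The probability that $N$ is late and erroneous is at most $9\rho z\varphi(z)$.

*Proof.* (a) By (1), $I(b)\ge c_b\sigma^2$. Early times therefore satisfy $t\min(p,1-p)<2x/c_b$.

Suppose $p\ge1/2$. By (F1), an erroneous time has $S_t>tp$, so if it is early it has fewer than $2x/c_b$ failures. Apply Lemma 3 once for each possible number of failures.

Suppose $p<1/2$. Let $n$ be the last early time and $s_0$ the least integer with $T(n,s_0)<\alpha$. The Chernoff bound $T(n,s)\le e^{(e-1)np-s}$ gives $s_0\le3.5x/c_b+\ell+1$. If an early time has more than $s_0$ successes, the time of the $s_0$th success was already erroneous. It suffices to apply Lemma 3 once for each number of successes in $\{1,\dots,s_0\}$.

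In both cases, (3) gives the stated bound.

(b) We first show that at an erroneous time $t$ that is not early, with $a=a_t$,
$$\int_{a/2}^{3a/2}\Lambda_t(u)\frac{du}{u}\ge\frac1{\rho z\varphi(z)}.\tag{4}$$
We have $S_t\ge t\psi'(a)$. This is trivial if $S_t=t$, and follows from (F1) otherwise. For $u\ge0$ it yields
$$\ln\Lambda_t(u)\ge x-t\big[\psi(u)-\psi(a)-\psi'(a)(u-a)\big].$$
Let $v_0$ be the minimum of $\psi''$ on $[0,3a/2]$. By (1), its maximum there is at most $Kv_0$. Also $x=tI(a)\ge tv_0a^2/2$. Taylor's theorem now gives
$$\Lambda_t(ay)\ge e^{x-Kx(y-1)^2}\qquad(1/2\le y\le3/2).$$
Pair $y$ with $2-y$ and use $1/y+1/(2-y)\ge2$. The integral in (4) is then at least
$$e^x\int_{-1/2}^{1/2}e^{-Kxw^2}dw=\frac1{\rho z\varphi(z)}.$$
Finally, $\int_{a'/2}^{3a''/2}\Lambda_t(u)\,du/u$ is a non-negative martingale with initial value $\ln(3a''/a')$. Ville's inequality and (4) prove (b).

(c) Use Lemma 2 with $\kappa=\sigma^2/z^2$ and $u_0=3/(2k)$. Suppose that $N$ is late and erroneous, and put $a=a_N<1/k\le1/2$. By (1),
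$$\kappa Na^2=\frac{\sigma^2a^2}{2I(a)}\in[e^{-1/2},e^{1/2}].$$
For $u\in[a/2,3a/2]\subset(0,u_0)$, the number $w=\kappa Nu^2$ thus lies in $[0.15,3.72]$. The conditional density of $U$ at $u$ is $2we^{-w}/u\ge0.18/u$. By (4), the conditional expectation of $\Lambda_N(U)$ given the data is at least $0.18/(\rho z\varphi(z))$. Its overall expectation is at most $1+3/(2e)<9\cdot0.18$, so Markov's inequality proves (c). $\square$

*Proof of Theorem 1.* Take $b=1$. Then $c_b=1-2/e$, so $3.5/c_b+1\le15$, and $\rho\le2.2$. Apply Lemma 4 with $[a',a'']=[1/k,1]$. By (3),
$$\mathrm{Err}(k,\alpha)\le\alpha\ell\big(15+4.4(\ln(3k)+9)\big)\le5\alpha\ell(\ln k+12).\qquad\square$$

### A.3 Derivation of Theorem 2

Put $\mu=2\alpha\ell\ln k$. We must show that $\mathrm{Err}(k,\alpha)\sim1-e^{-\mu}$. By passing to subsequences, we may assume that $\mu$ converges in $[0,\infty]$.

**Upper bound.** There is nothing to prove if $\mu\to\infty$. Otherwise fix $b\in(0,1]$ and a large integer $\nu$. Since $k\to\infty$, early and late errors contribute $O_b(\alpha\ell)=o(\mu)$.

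Split $[1/k,b]$ into $\nu$ intervals of equal logarithmic length. For each, consider the event that some time with $a_t$ in that interval is erroneous. By Lemma 4(b) and (3), its probability is at most
$$\pi=\rho z\varphi(z)\big(\ln3+\nu^{-1}\ln k\big)=(e^{3b/4}+o(1))\,\mu/\nu.$$
These events are increasing in the coin flips. By Harris' inequality their union has probability at most $1-(1-\pi)^\nu$. All bounds are uniform in the automaton, $m$ and $p$. Divide by $1-e^{-\mu}$ and take the limit, then let $\nu\to\infty$ and $b\to0$.

**Lower bound.** Take $p=1/2$, $m=1$ and $W_t=2S_t-t$. Fix $\epsilon\in(0,1)$ and set
$$\delta=z^{-3},\quad r=\frac{z^{-7}}{\ln k},\quad n_0=\lceil z^{20}\ln k\rceil,\quad n_1=\lfloor k^{2-2\epsilon}\rfloor,\quad h=\lceil z^2\sqrt{n_1}\rceil.$$
Let $t_j=n_0(1+r)^j$, and let $j_*$ be the least index with $t_{j_*}\ge2n_1$. The hypothesis gives $z=k^{o(1)}$. Hence $n_0$ and $j_*=O(r^{-1}\ln k)$ are both $k^{o(1)}$.

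*The automaton.* It stores $W_t$ and a clock. The clock counts $n_0$ flips exactly and then enters stage $0$. At each later flip it moves from stage $j$ to $j+1$ with probability $1/(rt_j)$, independently of the coin. The automaton stops as soon as one of the following holds:

1. the clock is in a stage $j<j_*$ and $W_t\ge(1+3\delta)z\sqrt{t_j}$;
2. $|W_t|=h$, or stage $j_*$ begins.

It has at most $2h(n_0+j_*)=k^{1-\epsilon+o(1)}\le k$ states. For the analysis, let the clock and the walk continue after it stops.

*The clock.* Let $\tau_j$ be the time at which stage $j$ begins. The differences $\tau_{j+1}-\tau_j$ are independent geometric variables with mean $rt_j=t_{j+1}-t_j$ and variance at most $(rt_j)^2$. The Hájek–Rényi inequality gives
$$\Pr\Big\{\max_{j\le j_*}|\tau_j-t_j|/t_j>\delta\Big\}\le j_*r^2/\delta^2=O(1/z).$$
Outside this event, call the clock *accurate*. For an accurate clock $\tau_{j_*}>n_1$, and every time $t$ in stage $j<j_*$ satisfies
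$$(1-\delta)t_j\le t\le(1+\delta)^2t_j.\tag{5}$$

*The walk.* Let $\mathcal C$ be the event that $\max_{t\le n_1}|W_t|<h$ and that $W_t\ge(1+5\delta)z\sqrt t$ for some $t\in[n_0,n_1]$. It is independent of the clock.

Suppose that $\mathcal C$ occurs and the clock is accurate. By the left inequality in (5), the automaton stops by rule 1. By the right inequality,
$$W_N\ge(1+\delta)z\sqrt N>z\sqrt N+2.\tag{6}$$
Applying (F1) at $s=S-1$, together with Pinsker's inequality, gives
$$T(N,S)\le1-\Phi\big((W_N-2)/\sqrt N\big)<\alpha.$$
Thus $\mathrm{Err}(k,\alpha)\ge(1-o(1))\Pr(\mathcal C)$.

*The probability of $\mathcal C$.* The walk reaches $\pm h$ by time $n_1$ with probability at most $2e^{-z^4/2}=o(\alpha)$. Apply (F3) with $y=n^{1/4}/2$ and sum over $n\ge n_0$. Outside an event of probability $e^{-\Omega(z^5)}=o(\alpha)$,
$$|W_{\lfloor s\rfloor}-B_s|\le s^{1/4}\le\delta z\sqrt s\qquad\text{for all }s\ge n_0.$$
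Hence $\Pr(\mathcal C)\ge\Pi(d,y)-o(\alpha)$, where $d=\frac12\ln(n_1/n_0)$ and $y=(1+6\delta)z$. Since $z^2\delta\to0$, (3) gives $d\,y\varphi(y)\sim\mu'$, where $\mu'=(1-\epsilon)\mu$.

We claim that $\Pi(d,y)\ge(1-o(1))(1-e^{-\mu'})$. If $\mu'$ has a positive finite limit, this is (F4). If $\mu'\to\infty$, it follows by monotonicity in $d$. If $\mu'\to0$, fix $\tau>0$ and put $n=\lceil\tau/\mu'\rceil$. Stationarity and (F4) give
$$\Pi(d,y)\ge\Pi(nd,y)/n\sim\mu'(1-e^{-\tau})/\tau,$$
and we let $\tau\to0$.

Finally, $1-e^{-\mu'}\ge(1-\epsilon)(1-e^{-\mu})$ and $\alpha=O(1-e^{-\mu})$. Letting $\epsilon\to0$ completes the proof. $\square$

*Proof of Corollary 2.* Build the automaton above with the auxiliary level $1/\ln k$. Then $z\to\infty$ and $\mu\to\infty$, so each run satisfies (6) with probability tending to $1$. For $m$ runs with final values $W^{(i)}$ and lengths $N^{(i)}$, this gives
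$$\sum_iW^{(i)}\ge z\sum_i\sqrt{N^{(i)}}\ge z\sqrt N.$$
So $(2S-N)/\sqrt N\to\infty$ in probability. At any fixed level, each of the three lower confidence bounds therefore exceeds $1/2$ with probability tending to $1$.

Realise the automaton as in Section 2, and let the parameter distribution be the point mass at $\theta=1/2$. Its initial state $i_0$ is never revisited. Let performance be the probability of reaching $(i_0,1)$, which is $1/2$. With probability tending to $1$, all the verification IMDPs have robust value above $1/2$. The violation risk of $\tilde J$ is then $1$. $\square$

### A.4 Derivation of Theorem 3

Put $V=N\sigma^2$, and set $Z=0$ if $N=0$. Choose a deterministic sequence $u_0$ with $ku_0\to0$ and $u_0^2V\to\infty$ in probability. For fixed $c>0$, let $U_c=\min\{u_0,\sqrt{\xi/(cV)}\}$. Lemma 2 gives
$$\mathbb E\Lambda_N(U_c)\to1.\tag{7}$$
With probability tending to $1$, we have $U_c\sqrt V=\sqrt{\xi/c}$. By (1), uniformly in the data and in $0\le u\le2u_0$,
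$$\ln\Lambda_N(u)=u\sqrt V\,Z-(1+o(1))\,u^2V/2.\tag{8}$$

*Tightness.* If $Z\ge0$, $\xi\in[1,2]$ and $u_0^2V>2$, then eventually $\Lambda_N(U_1)\ge e^{Z-2}$. As $\xi$ is independent of the data, (7) and Markov's inequality show that the positive part of $Z$ is tight. Exchanging successes and failures handles the negative part. Pass to a subsequence on which $Z$ converges in distribution to some $Y$.

*Uniform integrability.* Fix $0<d\le\min(1,c/4)$. By (8) and $U_c^2V\le\xi/c$, eventually
$$\Lambda_N(U_c)^{1+d}\le\Lambda_N((1+d)U_c)\,e^{2dU_c^2V}\le\Lambda_N((1+d)U_c)\,e^{\xi/2}.$$
Integrate over $\xi$ and substitute $\xi=2\xi'$. The expectation of the right side becomes twice the expectation in Lemma 2, with cap $(1+d)u_0$ and $\kappa=c\sigma^2/(2(1+d)^2)$. It is therefore bounded, and $\Lambda_N(U_c)$ is uniformly integrable.

*Identification.* We can now pass to the limit in (7), using (8). For every $c>0$,
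$$\int_0^\infty ce^{-cw}\,\mathbb E\big[e^{Y\sqrt w-w/2}\big]\,dw=1.$$
Uniqueness of Laplace transforms gives $\mathbb Ee^{vY}=e^{v^2/2}$ for almost every $v>0$. By convexity and continuity this holds for every $v>0$. A moment generating function that is finite on an open interval determines the distribution, so $Y$ is standard normal. This holds for every subsequential limit, which proves the theorem. $\square$

### A.5 Derivation of Proposition 1

**One state.** We may assume that the state is entered with positive probability. Imagine an unlimited sequence of runs. The *cost* of a flip is the number of runs that end between it and the next flip. Given the flips, costs are independent, and the law of each depends only on the outcome of its flip.

We may therefore draw in advance, independently of the flips, a list of costs for successes, a list for failures, and the number of empty runs before the first flip. Condition on these. Then $N$ is the first time at which the accumulated number of completed runs reaches $m$. Equivalently, $(S_t,t-S_t)$ first enters a fixed upward-closed subset of $\mathbb N_0^2$ at time $N$.

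The possible entry points form a staircase. Indeed, if a point exceeds a member of the set in both coordinates, both its predecessors already belong to the set. Lemma 3 bounds the conditional error probability by $\alpha$.

**Two states.** Let $p=1/100$, and end each run after two consecutive successes. Under bias $q$, a run has on average $n(q)=(1+q)/q^2$ flips and $q\,n(q)$ successes. The function $g(q)=n(q)\,\mathrm{KL}(q\|p)$ satisfies
$$g(p)=0,\qquad g(1/10)>15>2\ln100=g(1).$$
Its maximum on $[p,1]$ is thus attained at an interior point $q_*$. On $I_m=[q_*-m^{-1/4},q_*+m^{-1/4}]$ we have $g(q)=g(q_*)+O(m^{-1/2})$.

Let $\mathcal B$ be the event that $(N,S)$ is within distance $C\sqrt m$ of $m\,n(q)\,(1,q)$ for some $q\in I_m$. For a large constant $C$ and all large $m$, Chebyshev's inequality gives $\Pr_q(\mathcal B)\ge1/2$ for every $q\in I_m$.

Write $T=T(N,S)$, $D=N\,\mathrm{KL}(S/N\|p)$ and $\omega=\binom NSp^S(1-p)^{N-S}$. On $\mathcal B$,
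$$N=\Theta(m),\qquad S/N=q_*+o(1),\qquad D=mg(q_*)+O(\sqrt m).$$
Since $q_*>p$, the terms of the binomial tail decay geometrically, so $T=O(\omega)$. Also $e^{-D}/(N+1)\le T\le e^{-D}$, and hence
$$\ln(1/T)=mg(q_*)+O(\sqrt m)\quad\text{on }\mathcal B.\tag{9}$$
A change of measure and the beta integral give
$$m^{-1/4}\le\int_0^1\Pr\nolimits_q(\mathcal B)\,dq=\mathbb E\left[\frac{\mathbf 1_{\mathcal B}}{(N+1)\,\omega}\right]\le O(1/m)\;\mathbb E\left[\frac{\mathbf 1_{\mathcal B}}T\right].$$
The last expectation is therefore $\Omega(m^{3/4})$. By (9), the values of $T$ on $\mathcal B$ lie in $O(\sqrt m)$ dyadic intervals $[\alpha/2,\alpha)$, each with $\ln(1/\alpha)=\Theta(m)$. Each interval contributes at most $2\,\mathrm{Err}(2,\alpha)/\alpha$ to that expectation. For one of them, $\mathrm{Err}(2,\alpha)/\alpha=\Omega(m^{1/4})$. Letting $m\to\infty$ proves the claim. $\square$
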